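# A one-step estimate for the superimposed methods for the mixed equilibrium problem and variational inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short common proof of the two strong convergence theorems of Yao, Liou and Wong for a monotone mixed equilibrium problem and a variational inclusion in a Hilbert space. As in their work, the single-valued operators are inverse strongly monotone, the two step sizes are fixed in the usual ranges, and a common solution is assumed to exist. One inequality, valid at every point of the domain, shows that both the implicit and the explicit method converge to the common solution of minimum norm. The proof needs no preliminary bound on the iterates, no asymptotic regularity and no lemma on real sequences. Their ratio condition on the parameters and their coercivity condition on the bifunctions are not used.

**Keywords:** Mixed equilibrium problem; Variational inclusion; Minimum norm solution; Firmly nonexpansive mapping; Strong convergence.

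**2020 Mathematics Subject Classification:** 47H05; 47H09; 47J25; 49J40.

## 1 Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. Given bifunctions $F,G:C\times C\to\mathbb R$ and a mapping $B:C\to H$, the mixed equilibrium problem asks for $x\in C$ with

$$F(x,y)+G(x,y)+\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $EP(F,G,B)$ for its solution set. Convex programs and variational inequalities can be put in this form; see Blum and Oettli [4]. Given also $A:C\to H$ and a maximal monotone operator $R$, the variational inclusion asks for $x\in C$ with

$$0\in Ax+Rx.\tag{1.2}$$

Yao, Liou and Wong [17] approximate the common solution $x^*$ of (1.1) and (1.2) of least norm by means of the mappings

$$S_t=T_\mu(I-\mu B)J_\lambda^R\big((1-t)I-\lambda A\big),$$

where $T_\mu$ and $J_\lambda^R$ are the resolvents of $F+G$ and $R$. Under the assumptions listed in Section 3 and a further coercivity condition, they prove that the net $x_t=S_tx_t$ converges strongly to $x^*$ as $t\to0^+$. They prove the same for the sequence $y_{n+1}=S_{\alpha_n}y_n$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$. Each proof has four steps, which bound the iterates, show that several residuals vanish, and identify the weak cluster points. The second proof also applies Xu's lemma on real sequences [15] twice.

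The two methods descend from those of Browder [5] and Halpern [9]. For Halpern's iteration, Chidume and Chidume [6] and Suzuki [14] showed that $\alpha_n\to0$ and $\sum\alpha_n=\infty$ suffice when the mapping is averaged. Saejung [13] and Aoyama, Kimura and Kohsaka [2] obtained this for wider classes of mappings, and Aoyama [1] derived short proofs of related results from such theorems. It is therefore to be expected that the ratio condition can be dropped. The usual argument first bounds the orbit and then treats the possibly nonmonotone sequence $\|y_n-x^*\|$ by Maingé's subsequence lemma [10] or a substitute for it. A recent finite-dimensional version is due to Barros, Guigues, Behling and Santos [3].

The closest idea we know is recalled from work on split fixed point problems, for example [16]. There the squared residual, divided by $\alpha_n$, is made part of the error term in Xu's lemma. This avoids a case distinction, but the argument still runs along a bounded orbit.

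Our aim is to replace the study of orbits by one statement about the mappings. Under the assumptions of Section 3, for every $\varepsilon>0$ and all sufficiently small $t>0$,

$$\|S_tx-x^*\|^2\le(1-t)\|x-x^*\|^2+t\varepsilon,\quad\forall x\in C.\tag{1.3}$$

Putting $x=x_t$ gives the convergence of the net, and iterating gives that of the sequence. To prove (1.3), we also weigh the residuals against $t$, but we retain an additional term $t\|u\|^2$, where $u$ is the point produced by $J_\lambda^R$. Because of this term, a failure of (1.3) yields approximate solutions of norm smaller than $\|x^*\|$ by a fixed amount. Their boundedness is automatic, and a weak cluster point contradicts the minimality of $\|x^*\|$.

We use none of the lemmas of [17] without proof. Besides elementary Hilbert space theory, we quote only the theorems of Minty, Fan and Banach, and only to show that $J_\lambda^R$, $T_\mu$ and $x_t$ exist.

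## 2 Preliminaries

Weak convergence is written $\rightharpoonup$, and $\mathrm{Fix}(S)$ is the fixed point set of $S$. A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

A mapping $J:H\to H$ is *firmly nonexpansive* if

$$\|Jx-Jy\|^2\le\langle Jx-Jy,x-y\rangle,\quad\forall x,y\in H.$$

Such a mapping is *nonexpansive*, that is, $1$-Lipschitz. By Minty's theorem [11], if $R$ is maximal monotone and $\lambda>0$, then $J_\lambda^R=(I+\lambda R)^{-1}$ is a firmly nonexpansive mapping of all of $H$ into $\mathrm{dom}(R)$.

The following conditions on the bifunctions are (F1)–(F4) and (G1)–(G3) of [17]. Here $x,y,z$ range over $C$.

**(F)** $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$; the function $F(x,\cdot)$ is convex and weakly lower semicontinuous; and $\limsup_{s\to0^+}F((1-s)x+sz,y)\le F(x,y)$.

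**(G)** $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$; the function $G(x,\cdot)$ is convex; and $G(\cdot,y)$ is weakly upper semicontinuous.

Our first lemma only serves to define the methods. In [17] it is quoted from Cianciaruso, Marino, Muglia and Yao [7], for $x\in C$ and under a coercivity condition (H). Since $T_\mu$ must be applied to points outside $C$, we give a proof. It follows the classical scheme for monotone equilibrium problems (compare [4]) and does not need (H).

We use *Fan's lemma* [8]: let $D$ be a nonempty convex set in a Hausdorff topological vector space, and let $D_y$, $y\in D$, be compact sets such that $\mathrm{conv}\{y_1,\dots,y_m\}\subset\bigcup_iD_{y_i}$ for all $y_1,\dots,y_m\in D$. Then $\bigcap_{y\in D}D_y\ne\emptyset$.

**Lemma 2.1.** *Assume (F) and (G), and let $\mu>0$. For every $x\in H$ there is exactly one point $z=T_\mu x$ of $C$ such that*

$$F(z,y)+G(z,y)+\frac1\mu\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{2.1}$$

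*The mapping $T_\mu:H\to C$ is firmly nonexpansive.*

*Proof.* After multiplying $F$ and $G$ by $\mu$, we may take $\mu=1$. If $z,z'$ solve (2.1) for $x,x'$, test each inequality at the other solution and add. Monotonicity gives $\|z-z'\|^2\le\langle z-z',x-x'\rangle$, so only existence remains to be shown.

Let $f(z,y)$ be the left side of (2.1), and put $g(z,y)=-F(y,z)+G(z,y)+\langle y-z,z-x\rangle$. Then $f(z,\cdot)$ is convex, $g(\cdot,y)$ is weakly upper semicontinuous, both vanish on the diagonal, and monotonicity gives

$$f(z,y)\le g(z,y)\le-f(y,z)-\|y-z\|^2.\tag{2.2}$$

Fix $a\in C$ and choose $r>0$ so that $g(w,a)<1$ whenever $w\in C$ and $\|w-a\|\le r$. Let $D=\{y\in C:\|y-a\|\le r+1/r\}$. The sets $D_y=\{z\in D:g(z,y)\ge0\}$ are weakly compact. If $z$ is a convex combination of $y_1,\dots,y_m\in D$, then $0=f(z,z)\le\max_i f(z,y_i)$, so $z$ lies in some $D_{y_i}$. By Fan's lemma and (2.2), there is $z\in D$ with $f(w,z)\le-\|w-z\|^2$ for all $w\in D$.

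Whenever $y\in C$, $0<s<1$ and $w=(1-s)z+sy\in D$, we have $0\le(1-s)f(w,z)+sf(w,y)$, and hence

$$f(w,y)\ge\frac{1-s}{s}\|w-z\|^2=\|w-z\|\,\|w-y\|.\tag{2.3}$$

If $\|z-a\|=r+1/r$, then (2.3) with $y=a$ and $\|w-a\|=r$ gives $g(w,a)\ge1$, contrary to the choice of $r$. Thus $\|z-a\|<r+1/r$, and (2.3) applies to any $y\in C$ once $s$ is small. Letting $s\to0^+$ and using (F) and (G), we obtain $f(z,y)\ge0$. □

Part (i) of the next lemma is standard. Part (ii) is the usual forward-backward estimate, with the contribution of $t$ kept exactly.

**Lemma 2.2.** *Let $J:H\to C$ be firmly nonexpansive, let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $0<\lambda<2\alpha$. Put $\kappa=1-\frac{\lambda}{2\alpha}$ and $V_t=J((1-t)I-\lambda A)$, where $0\le t<\kappa$.*

*(i) The mapping $V_t:C\to C$ is $(1-t)$-Lipschitz.*

*(ii) If $z\in\mathrm{Fix}(V_0)$, $x\in C$ and $u=V_tx$, then*

$$\|u-z\|^2+t\|u\|^2+(\kappa-t)\|x-u\|^2\le(1-t)\|x-z\|^2+t\|z\|^2.$$

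*Proof.* (i) The mapping $J$ is nonexpansive, and expanding the square gives

$$\|(1-t)(x-y)-\lambda(Ax-Ay)\|^2\le(1-t)^2\|x-y\|^2-2\alpha\lambda(\kappa-t)\|Ax-Ay\|^2.$$

(ii) Since $u=J((1-t)x-\lambda Ax)$ and $z=J(z-\lambda Az)$, the firm nonexpansivity of $J$ reads

$$\lambda\langle Ax-Az,u-z\rangle\le(1-t)\langle x-u,u-z\rangle+t\langle -u,u-z\rangle.\tag{2.4}$$

On the left, writing $u-z=(x-z)+(u-x)$, we have

$$\langle Ax-Az,u-z\rangle\ge\alpha\|Ax-Az\|^2-\|Ax-Az\|\,\|x-u\|\ge-\frac1{4\alpha}\|x-u\|^2.$$

On the right, use $2\langle v-u,u-z\rangle=\|v-z\|^2-\|v-u\|^2-\|u-z\|^2$ with $v=x$ and with $v=0$. Twice (2.4) then gives

$$-\frac{\lambda}{2\alpha}\|x-u\|^2\le(1-t)\big(\|x-z\|^2-\|x-u\|^2\big)+t\big(\|z\|^2-\|u\|^2\big)-\|u-z\|^2,$$

which is the assertion. □

The last lemma is the classical demiclosedness principle of Browder and Opial; see [12].

**Lemma 2.3.** *If $S:C\to C$ is nonexpansive, $u_n\in C$, $u_n\rightharpoonup u$ and $u_n-Su_n\to0$, then $u\in\mathrm{Fix}(S)$.*

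*Proof.* The set $C$ is weakly closed, so $u\in C$. The sequence $\{u_n\}$ is bounded and $\|u_n-Su\|\le\|u_n-u\|+o(1)$. Hence

$$\|u-Su\|^2=\|u_n-Su\|^2-\|u_n-u\|^2-2\langle u_n-u,u-Su\rangle\le o(1).\qquad\square$$

## 3 Results

The following assumptions are in force in this section.

1. The mappings $A,B:C\to H$ are $\alpha$- and $\beta$-inverse strongly monotone, respectively.
2. The constants $\lambda,\mu$ satisfy $0<\lambda<2\alpha$ and $0<\mu<2\beta$.
3. The operator $R$ is maximal monotone on $H$, and $\mathrm{dom}(R)\subset C$.
4. The bifunctions $F,G$ satisfy (F) and (G).
5. The set $\Gamma=EP(F,G,B)\cap(A+R)^{-1}0$ is nonempty.

Put $\kappa=1-\frac{\lambda}{2\alpha}$ and $\nu=1-\frac{\mu}{2\beta}$, both positive. For $0\le t<\kappa$ define self-mappings of $C$ by

$$V_t=J_\lambda^R\big((1-t)I-\lambda A\big),\qquad U=T_\mu(I-\mu B),\qquad S_t=UV_t.$$

By the definitions of the resolvents, $\mathrm{Fix}(U)=EP(F,G,B)$ and $\mathrm{Fix}(V_0)=(A+R)^{-1}0$. Thus

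$$\Gamma=\mathrm{Fix}(U)\cap\mathrm{Fix}(V_0).$$

Lemma 2.2 applies to $V_t$. It also applies to $U$, with the data $T_\mu,B,\beta,\mu$ and $t=0$. In particular, $U$ and $V_0$ are nonexpansive and $S_t$ is $(1-t)$-Lipschitz. For $0<t<\kappa$, Banach's contraction principle gives a unique fixed point $x_t$ of $S_t$.

**Theorem 3.1.** *Under assumptions 1–5, the set $\Gamma$ has a unique point $x^*$ of minimum norm, and the net*

$$x_t=T_\mu(I-\mu B)J_\lambda^R\big((1-t)I-\lambda A\big)x_t,\quad t\in\Big(0,1-\frac{\lambda}{2\alpha}\Big),$$

*converges strongly to $x^*$ as $t\to0^+$. Furthermore, $\|x^*\|^2\le\langle x^*,z\rangle$ for all $z\in\Gamma$.*

*Proof.* A norm-minimizing sequence in $\Gamma$ has a weak cluster point, which lies in $\Gamma$ by Lemma 2.3 and has minimum norm. Let $x^*$ be any point of minimum norm in $\Gamma$.

**Step 1.** We combine the estimates for $V_t$ and $U$. Let $z\in\Gamma$, $x\in C$, $0<t<\kappa$ and $u=V_tx$. Lemma 2.2(ii) for $U$ gives $\|Uu-z\|^2+\nu\|u-Uu\|^2\le\|u-z\|^2$. Inserting this in Lemma 2.2(ii) for $V_t$, we obtain

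$$\|S_tx-z\|^2+t\|u\|^2+(\kappa-t)\|x-u\|^2+\nu\|u-Uu\|^2\le(1-t)\|x-z\|^2+t\|z\|^2.\tag{3.1}$$

**Step 2.** We show that for every $\varepsilon>0$ there is $\tau\in(0,\kappa)$ such that

$$\|S_tx-x^*\|^2\le(1-t)\|x-x^*\|^2+t\varepsilon,\quad\forall x\in C,\ \forall t\in(0,\tau).\tag{3.2}$$

Otherwise, for some $\varepsilon>0$, the inequality fails at pairs $(t_n,w_n)\in(0,\kappa)\times C$ with $t_n\to0$. Put $u_n=V_{t_n}w_n$. Then (3.1) with $z=x^*$ gives

$$t_n\|u_n\|^2+(\kappa-t_n)\|w_n-u_n\|^2+\nu\|u_n-Uu_n\|^2<t_n\big(\|x^*\|^2-\varepsilon\big).$$

The three terms on the left are nonnegative, so

$$\|u_n\|^2<\|x^*\|^2-\varepsilon,\qquad w_n-u_n\to0,\qquad u_n-Uu_n\to0.$$

In particular $\{w_n\}$ is bounded. Since $J_\lambda^R$ and $V_0$ are nonexpansive,

$$\|u_n-V_0u_n\|\le\|V_{t_n}w_n-V_0w_n\|+\|V_0w_n-V_0u_n\|\le t_n\|w_n\|+\|w_n-u_n\|\to0.$$

By Lemma 2.3, a weak cluster point of $\{u_n\}$ belongs to $\Gamma$. Its squared norm is at most $\|x^*\|^2-\varepsilon$, which contradicts the choice of $x^*$.

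**Step 3.** We take $x=x_t$. Inequality (3.2) becomes $\|x_t-x^*\|^2\le\varepsilon$ for $t<\tau$. Hence $x_t\to x^*$. As $x^*$ was any point of minimum norm, this also proves its uniqueness.

For $z\in\Gamma$ and $u_t=V_tx_t$, inequality (3.1) yields

$$\|x_t-z\|^2+\|u_t\|^2+\frac{\kappa-t}{t}\|x_t-u_t\|^2\le\|z\|^2.$$

Thus $u_t\to x^*$, and in the limit $\|x^*-z\|^2+\|x^*\|^2\le\|z\|^2$. This is the inequality $\|x^*\|^2\le\langle x^*,z\rangle$. □

**Theorem 3.2.** *Under assumptions 1–5, let $\{\alpha_n\}\subset(0,1-\frac{\lambda}{2\alpha})$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. For every $y_0\in C$, the sequence*

$$y_{n+1}=T_\mu(I-\mu B)J_\lambda^R\big((1-\alpha_n)I-\lambda A\big)y_n,\quad n\ge0,$$

*converges strongly to the point $x^*$ of minimum norm in $\Gamma$.*

*Proof.* Given $\varepsilon>0$, take $\tau$ as in (3.2), and take $N$ with $\alpha_n<\tau$ for all $n\ge N$. For these $n$,

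$$\|y_{n+1}-x^*\|^2-\varepsilon\le(1-\alpha_n)\big(\|y_n-x^*\|^2-\varepsilon\big),$$

and therefore

$$\|y_{n+1}-x^*\|^2\le\varepsilon+\|y_N-x^*\|^2\prod_{k=N}^n(1-\alpha_k).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Since $\varepsilon$ is arbitrary, $y_n\to x^*$. □

**Remark 3.3.** Theorems 3.1 and 3.2 contain the theorems with the same numbers in [17]. The hypotheses there are ours together with (H) and, for the sequence, $\alpha_{n+1}/\alpha_n\to1$. In [17] the ratio condition serves to prove $\|y_{n+1}-y_n\|\to0$, whereas our proof never compares $S_t$ at two positive values of $t$.

Our closing example shows, in the manner of Halpern [9], that neither remaining condition on $\{\alpha_n\}$ can be omitted.

**Example 3.4.** Let $C=H=\mathbb R^2$, let $F,G,B,R$ be zero, let $A(\xi,\eta)=(\xi-1,0)$, and take $\alpha=\beta=\lambda=\mu=1$. Assumptions 1–5 hold, with

$$\kappa=\tfrac12,\qquad\Gamma=\{1\}\times\mathbb R,\qquad x^*=(1,0),\qquad S_t(\xi,\eta)=\big(1-t\xi,(1-t)\eta\big).$$

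The net is $x_t=(1/(1+t),0)$. Starting from $y_0=(0,1)$, the sequence $y_n=(\xi_n,\eta_n)$ satisfies

$$\xi_{n+1}=1-\alpha_n\xi_n,\qquad\eta_{n+1}=\prod_{k=0}^n(1-\alpha_k).$$

If $y_n\to x^*$, the first formula forces $\alpha_n\to0$ and the second forces $\sum_n\alpha_n=\infty$. On the other hand, Theorem 3.2 gives convergence for $\alpha_n=\frac{2+(-1)^n}{8(n+1)}$, although $\alpha_{n+1}/\alpha_n$ has no limit.

## References

[1] K. Aoyama, Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space, arXiv:1709.08901 (2017).

[2] K. Aoyama, Y. Kimura and F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, *J. Nonlinear Anal. Optim.* 3 (2012), 67–77.

[3] P. Barros, V. Guigues, R. Behling and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

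[4] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student* 63 (1994), 123–145.

[5] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.* 24 (1967), 82–90.

[6] C. E. Chidume and C. O. Chidume, Iterative approximation of fixed points of nonexpansive mappings, *J. Math. Anal. Appl.* 318 (2006), 288–295.

[7] F. Cianciaruso, G. Marino, L. Muglia and Y. Yao, A hybrid projection algorithm for finding solutions of mixed equilibrium problem and variational inequality problem, *Fixed Point Theory Appl.* 2010 (2010), Article ID 383740.

[8] K. Fan, A generalization of Tychonoff's fixed point theorem, *Math. Ann.* 142 (1961), 305–310.

[9] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967), 957–961.

[10] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.* 16 (2008), 899–912.

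[11] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962), 341–346.

[12] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* 73 (1967), 591–597.

[13] S. Saejung, Halpern's iteration in Banach spaces, *Nonlinear Anal.* 73 (2010), 3431–3439.

[14] T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, *Proc. Amer. Math. Soc.* 135 (2007), 99–106.

[15] H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* 66 (2002), 240–256.

[16] Y. Yao, Y. C. Liou and M. Postolache, Self-adaptive algorithms for the split problem of the demicontractive operators, *Optimization* 67 (2018), 1309–1319.

[17] Y. Yao, Y. C. Liou and N. C. Wong, Superimposed optimization methods for the mixed equilibrium problem and variational inclusion, *J. Global Optim.* 57 (2013), 935–950.
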